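\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{How to reach a global minimum by isotone projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
N\'emeth and Zhang used the extended second order cones to solve variational inequalities on cylinders by an order preserving iteration. On a nonconvex minimization problem this iteration may stop at a poor stationary point. We show that its order hypotheses suffice for global minimization, for every proper cone. Suppose that the projection onto the feasible set and the mapping $I-\nabla f$ are isotone, and that an ordered pair of a subsolution and a supersolution is given. Then the minimum of $f$ over the feasible points between them is reached within $\eps$ after at most $2\lceil 12R^2/\eps\rceil^6$ gradient evaluations, where $R$ measures the size of the data. We deduce a randomized value oracle method for Lipschitz functions which are submodular with respect to a proper cone, on isotone projection sets. Its cost is polynomial in the dimension, a condition number of the cone and the inverse relative accuracy. A discrete version minimizes integer valued submodular functions on products of arbitrary finite lattices in pseudo-polynomial time.
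\end{abstract}

\section{Introduction}

The solutions of the variational inequality defined by a closed convex set $C$ and a mapping $F$ are the fixed points of $P_C\circ(I-F)$. If $P_C$ and $I-F$ preserve the order defined by a cone, then the Picard iteration started at a subsolution is increasing. The study of such projections goes back to Isac and N\'emeth \cite{IN}. N\'emeth and Zhang \cite{NZ1,NZ2} constructed the extended second order cones so that the method would apply to cylinders. Ferreira and N\'emeth \cite{FN} found how to project onto these cones, and expected their structure to make further optimization problems easy.

In this paper we ask what the order gives when $F=\nabla f$ and $f$ is not convex. The increasing Picard iteration converges to the least stationary point above its starting point, whatever the value of $f$ there. Fast algorithms for isotone mappings, such as the recent one for grids in \cite{CGLRY}, also look only for some fixed point.

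For the component-wise order much more is known. There the isotonicity of $I-\nabla f$ makes $f$ submodular, and submodular functions can be minimized globally. This is due to Gr\"otschel, Lov\'asz and Schrijver \cite{GLS} for set functions and to Bach \cite{Bach} for Lipschitz functions on boxes; see also \cite{ALS}. These methods minimize a convex extension, obtained by arranging prescribed marginal distributions on a chain. That construction uses the product structure of the order. The second order cones of dimension at least three, their extensions and the positive semidefinite cones of order at least two do not even define lattices.

We show that no lattice is needed. Theorem~\ref{th:main} minimizes $f$ globally between a subsolution and a supersolution, assuming only the isotonicity of $P_C$ and $I-\nabla f$. The method does not use the cone, and its error bound contains neither the dimension nor a Lipschitz constant of the gradient. Theorem~\ref{th:sub} extends the polynomial bound of \cite{Bach} to every proper cone, with a randomized method and a polynomial dependence on a condition number of the cone. Submodularity is then defined through the projection onto the cone, by the lattice-like operations of \cite{NN}. For an extended second order cone these operations are given by the formulas of \cite{FN}.

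The method runs many copies of the Picard iteration along a line and averages neighbouring copies. This device is known in coding theory as spatial coupling \cite{KRU}, and its relation to the global minimum of a potential was observed in \cite{TTK}. The closest earlier work is that of Yedla, Jian, Nguyen and Pfister \cite{Y1,Y2}, who studied the limits of smooth coupled recursions for scalars and for the component-wise order. We adapt from them the averaging windows, the coupled potential, the comparison with an auxiliary chain and the variation by a shift. What we add is the treatment of arbitrary cones and of constraints, estimates in which isotonicity replaces second derivatives, and a restart argument which bounds the objective values after a prescribed number of steps.

Section 2 collects the notation. Section 3 contains the method and the main theorem. In Section 4 we apply them to submodular functions, and we end with some open questions.

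\section{Preliminaries}

Let $K\subset\R^n$ be a \emph{proper cone}, that is, a closed convex pointed cone with nonempty interior, and let $K^*$ be its dual. We write $x\le y$ if $y-x\in K$, and $[a,b]:=\{x:a\le x\le b\}$. A mapping $T$ is \emph{isotone} if $x\le y$ implies $Tx\le Ty$. Tuples of vectors are ordered entry by entry.

The projection $P_C$ onto a nonempty closed convex set $C$ satisfies
\begin{equation}\label{eq:proj}
\ip{P_Cz-z}{y-P_Cz}\ge0\quad(y\in C),\qquad
\ip{z'-z}{P_Cz'-P_Cz}\ge\|P_Cz'-P_Cz\|^2 .
\end{equation}
In particular it is nonexpansive. We call $C$ an \emph{isotone projection set} if $P_C$ is isotone. Put
\[
\mathcal C(K):=\{(\xi,\zeta)\in K\times K^*:\ip\xi\zeta=0\}.
\]
By Moreau's theorem \cite{Mor}, each $z\in\R^n$ can be written uniquely as $z=\xi-\zeta$ with $(\xi,\zeta)\in\mathcal C(K)$, and then $\xi=P_Kz$.

Since $K$ is proper, we can fix a linear functional $\ell$ and a vector $d$ such that
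\begin{equation}\label{eq:ld}
\|\xi\|\le\ell(\xi)\quad(\xi\in K),\qquad -d\le v\le d\quad(\|v\|\le1).
\end{equation}
Both have norm at least $1$. We call $\kappa:=\|\ell\|\,\|d\|$ a \emph{condition number} of $K$. Writing $2(x-y)=(x-a)-(y-a)+(b-y)-(b-x)$, we get
\begin{equation}\label{eq:diam}
\|x-y\|\le\ell(b-a),\qquad x,y\in[a,b].
\end{equation}

\begin{definition}[\cite{NZ1}]
Let $e\in\R^p$ be the vector of ones. The mutually dual extended second order cones in $\R^p\times\R^q$ are
\[
L:=\{(x,u):x-\|u\|e\in\R^p_+\},\qquad
M:=\{(x,u):x\in\R^p_+,\ \ip xe\ge\|u\|\}.
\]
\end{definition}

\section{Global minimization by coupled projections}

Throughout this section we make the following assumptions.
\begin{enumerate}
\item[(A1)] $C$ is an isotone projection set, $a,b\in C$, $a\le b$ and $X:=C\cap[a,b]$.
\item[(A2)] $f$ is continuously differentiable near $X$, and $T:=I-\nabla f$ is isotone on $X$.
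\item[(A3)] $a$ is a subsolution and $b$ is a supersolution: $a\le P_CTa$ and $P_CTb\le b$.
\end{enumerate}
Let $x_*$ be a minimizer of $f$ on the compact convex set $X$, let $f_*:=f(x_*)$, and let $R>0$ satisfy
\[
R\ge\max\{\ell(b-a),\ \ell(Tb-Ta),\ \|\nabla f(a)\|\}.
\]
If $C=\R^n$, then $a\le Ta\le Tb\le b$, so $R\ge\ell(b-a)$ is enough. Put
\[
Z:=[Ta,Tb],\qquad h(x):=\tfrac12\|x\|^2-f(x),
\]
so that $T=\nabla h$.

\begin{proposition}\label{pr:basic}
The following statements hold.
\begin{enumerate}
\item $T(X)\subset Z$ and $P_C(Z)\subset X$. The sets $X$ and $Z$ have diameter at most $R$, and $\|x-z\|\le3R$ for $x\in X$, $z\in Z$. In particular $f$ is $3R$-Lipschitz on $X$.
\item $P_CTx_*=x_*$.
\item If $m,m'\in X$ and $m\le m'$, then
\[
|h(m')-h(m)-\ip{Tm}{m'-m}|\le\ell(Tm'-Tm)\,\|m'-m\|.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Item 1 follows from (A1)--(A3), from \eqref{eq:diam} and from $x-z=(x-a)+\nabla f(a)+(Ta-z)$.

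For item 2, the point $y:=P_CTx_*$ belongs to $X$, so $\ip{\nabla f(x_*)}{y-x_*}\ge0$. By \eqref{eq:proj} the same scalar product is at most $-\|y-x_*\|^2$. Hence $y=x_*$.

If $y$ is on the segment from $m$ to $m'$, then $Tm\le Ty\le Tm'$, and so $\|Ty-Tm\|\le\ell(Tm'-Tm)$. Integration along the segment gives item 3.
\end{proof}

We now describe the method. Fix a positive integer $w$ and put
\[
N:=w^2,\qquad J:=N+w-1,\qquad W_j:=\{j-w+1,\dots,j\}.
\]
To a \emph{state} $\mathbf z=(z_1,\dots,z_N)\in Z^N$ and an \emph{end point} $c\in X$ we associate
\begin{equation}\label{eq:xm}
x_i:=\begin{cases}a,&i\le0,\\ P_Cz_i,&1\le i\le N,\\ c,&i>N,\end{cases}
\qquad m_j:=\frac1w\sum_{i\in W_j}x_i,\qquad
G_i:=\frac1w\sum_{j=i}^{i+w-1}Tm_j .
\end{equation}
The next state $\mathcal A_c\mathbf z$ is defined by
\begin{equation}\label{eq:step}
(\mathcal A_c\mathbf z)_i:=\Big(1-\frac1w\Big)z_i+\frac1w\,G_i,\qquad i=1,\dots,N.
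\end{equation}
One step needs $N$ projections and the gradients at $m_1,\dots,m_J\in X$. The mapping $\mathcal A_c$ sends $Z^N$ into itself, and both $\mathcal A_c\mathbf z$ and the means $m_j$ are isotone in $(\mathbf z,c)$. The method is
\begin{equation}\label{eq:method}
\mathbf z^0:=(Ta,\dots,Ta),\qquad \mathbf z^{k+1}:=\mathcal A_b\mathbf z^k .
\end{equation}
As $\mathbf z^0$ is the least element of $Z^N$, its orbit under any $\mathcal A_c$ is increasing.

For the analysis define the energy $E_c(\mathbf z):=\sum_{j=1}^J\eta_j$, where
\begin{equation}\label{eq:energy}
\eta_j:=\frac1{2w}\sum_{i\in W_j}\|x_i\|^2-h(m_j)
=f(m_j)+\frac1{2w}\sum_{i\in W_j}\|x_i-m_j\|^2 .
\end{equation}
Thus $f(m_j)\le\eta_j\le f(m_j)+R^2/2$. Each $i\in\{1,\dots,N\}$ lies in exactly $w$ of the windows $W_1,\dots,W_J$, namely those with $i\le j\le i+w-1$.

The first estimate says that the energy can hardly grow along an increasing orbit, however long the orbit is.

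\begin{proposition}\label{pr:descent}
If $\mathbf y\in Z^N$ and $\mathbf y\le\mathcal A_b\mathbf y$, then
\[
E_b(\mathcal A_b^k\mathbf y)\le E_b(\mathbf y)+JR^2/w,\qquad k=0,1,\dots .
\]
\end{proposition}

\begin{proof}
The orbit of $\mathbf y$ is increasing. Let $\mathbf z\le\mathbf z'$ be two consecutive states of it, use primes for the quantities associated with $\mathbf z'$, and put $\xi_i:=x_i'-x_i$. By \eqref{eq:step} we have $\|\xi_i\|\le\|z_i'-z_i\|\le R/w$ for $1\le i\le N$, and hence $\|m_j'-m_j\|\le R/w$. Item 3 of Proposition~\ref{pr:basic} gives
\[
E_b(\mathbf z')-E_b(\mathbf z)\le
\sum_{i=1}^N\Big(\ip{x_i-G_i}{\xi_i}+\tfrac12\|\xi_i\|^2\Big)
+\frac Rw\sum_{j=1}^J\ell(Tm_j'-Tm_j).
\]
Since $G_i=z_i'+(w-1)(z_i'-z_i)$, it follows from \eqref{eq:proj} that
\[
\ip{x_i-G_i}{\xi_i}=\ip{x_i'-z_i'}{\xi_i}-\|\xi_i\|^2-(w-1)\ip{z_i'-z_i}{\xi_i}\le-\|\xi_i\|^2 .
\]
So the first sum is nonpositive. When we add over the steps, the terms of the second sum telescope, for each $j$, to at most $R$.
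\end{proof}

The second estimate concerns the chain whose end point is the unknown minimizer. This chain occurs only in the proof.

\begin{proposition}\label{pr:aux}
Let $\mathbf v^t:=\mathcal A_{x_*}^t\mathbf z^0$. There is a $t<w^3$ such that
\[
E_b(\mathbf v^t)\le J\big(f_*+8R^2/w\big).
\]
\end{proposition}

\begin{proof}
Until the last paragraph, all quantities are formed with $c=x_*$. We claim that every state $\mathbf z=\mathbf v^t$ satisfies
\begin{equation}\label{eq:profile}
z_1\le\dots\le z_N\le Tx_*,\qquad \ell(z_{i+1}-z_i)\le R/w\quad(1\le i<N).
\end{equation}
This is clear for $t=0$. If it holds for $\mathbf z$, then by Proposition~\ref{pr:basic} the whole sequence $(x_i)$ increases from $a$ to $x_*$, and so does $(m_j)$. As
\[
G_{i+1}-G_i=(Tm_{i+w}-Tm_i)/w,
\]
the tuple $(G_1,\dots,G_N)$ satisfies \eqref{eq:profile} too. So does the convex combination \eqref{eq:step}, which proves the claim.

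Put $r_i:=G_i-z_i=w(v_i^{t+1}-v_i^t)\in K$ and
\[
\sigma_t:=\frac1w\sum_{i=1}^{N-1}\ell(r_i)+\ell(r_N).
\]
By telescoping, $\sum_{t\ge0}\sigma_t\le(N-1+w)R\le2w^2R$. Fix $t<w^3$ with $\sigma_t\le2R/w$, and let $\mathbf z=\mathbf v^t$.

The increments $\delta_i:=x_{i+1}-x_i$ belong to $K$ and vanish unless $0\le i\le N$. Hence $\sum_i\|\delta_i\|\le R$. By \eqref{eq:profile}, $\|\delta_i\|\le R/w$ for $1\le i<N$. Also $m_{j+1}-m_j=\frac1w\sum_{i\in W_j}\delta_i$ has norm at most $R/w$. Therefore \eqref{eq:energy} and item 3 of Proposition~\ref{pr:basic} give
\begin{equation}\label{eq:shift}
\eta_{j+1}-\eta_j\ge\frac1w\sum_{i\in W_j}\ip{x_i-Tm_j}{\delta_i}-\frac Rw\,\ell(Tm_{j+1}-Tm_j).
\end{equation}
All indices in $W_{J+1}$ exceed $N$, so $\eta_{J+1}=f_*$ and
\[
Jf_*-E_{x_*}(\mathbf z)=\sum_{j=1}^Jj\,(\eta_{j+1}-\eta_j).
\]
Insert \eqref{eq:shift} here. Its last terms contribute at least $-JR^2/w$. In the remaining double sum replace the weight $j$ by $i$. Since $0\le j-i\le w-1$ and $\|x_i-Tm_j\|\le3R$, this changes the sum by at most $\frac32wR^2$. The index $i=0$ now has weight zero, and we obtain
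\[
Jf_*-E_{x_*}(\mathbf z)\ge\sum_{i=1}^Ni\,\ip{x_i-G_i}{\delta_i}-\frac32wR^2-\frac{JR^2}w .
\]
As $x_{i+1}\in C$, \eqref{eq:proj} gives $\ip{x_i-z_i}{\delta_i}\ge0$. Thus $\ip{x_i-G_i}{\delta_i}\ge-\ell(r_i)\|\delta_i\|$, and the sum above is at least $-NR\sigma_t\ge-2wR^2$. Consequently
\[
E_{x_*}(\mathbf z)\le Jf_*+\tfrac72wR^2+JR^2/w .
\]

Changing the end point from $x_*$ to $b$ affects only $w-1$ of the terms $\eta_j$. Each of them grows by at most $3R^2+R^2/2$. Since $w\le J/w$, the result follows.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $K$ be any proper cone and assume (A1)--(A3). Let $m_j^k\in X$ be the means \eqref{eq:xm} at step $k$ of the method \eqref{eq:method}. Then
\begin{equation}\label{eq:main}
\frac1{w^4J}\sum_{k=0}^{w^4-1}\sum_{j=1}^Jf(m_j^k)\le\min_Xf+\frac{12R^2}w .
\end{equation}
In particular, for $w=\lceil12R^2/\eps\rceil$ the best of these points is within $\eps$ of the minimum of $f$ on $X$. They are computed with at most $2w^6$ gradients and $w^6$ projections.
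\end{theorem}

\begin{proof}
Take $t$ from Proposition~\ref{pr:aux} and restart the method from $\mathbf v^t$, that is, put $\mathbf y^k:=\mathcal A_b^k\mathbf v^t$. Since $x_*\le b$,
\[
\mathbf v^t\le\mathcal A_{x_*}\mathbf v^t\le\mathcal A_b\mathbf v^t,
\qquad \mathbf z^0\le\mathbf v^t\le\mathbf z^t .
\]
Let $\hat m_j^k$ be the means of $\mathbf y^k$ with end point $b$. By the first relation and Propositions~\ref{pr:descent} and~\ref{pr:aux},
\begin{equation}\label{eq:hat}
\frac1J\sum_{j=1}^Jf(\hat m_j^k)\le\frac1JE_b(\mathbf y^k)\le f_*+\frac{9R^2}w,\qquad k=0,1,\dots .
\end{equation}
Applying $\mathcal A_b^k$ to the second relation gives $\mathbf z^k\le\mathbf y^k\le\mathbf z^{k+t}$. Hence $m_j^k\le\hat m_j^k\le m_j^{k+t}$, and
\[
f(m_j^k)\le f(\hat m_j^k)+3R\,\ell(m_j^{k+t}-m_j^k).
\]
For each $j$ we have
\[
\sum_{k=0}^{w^4-1}\ell(m_j^{k+t}-m_j^k)=\sum_{k=0}^{t-1}\ell(m_j^{k+w^4}-m_j^k)\le tR\le w^3R .
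\]
Averaging over $j$ and $k$ and using \eqref{eq:hat}, we get \eqref{eq:main}. The number of gradients is at most $1+w^4J\le2w^6$.
\end{proof}

\begin{remark}\label{rem:lower}
A power of $1/\eps$ cannot be avoided. Let $K=\R_+$, $C=\R$ and $[a,b]=[0,1]$. Divide $[0,1]$ into $s$ equal intervals. Let $f(x)=-(2\pi^2s^2)^{-1}\sin^2(\pi sx)$ on one of them and $f=0$ elsewhere. Then (A1)--(A3) hold with $R=1$, and the Picard iteration does not move from $a$ or from $b$. Values and derivatives taken outside the chosen interval are all zero. Hence any method needs $\Omega(\eps^{-1/2})$ of them in the worst case.
\end{remark}

\section{Minimizing submodular functions}

\subsection{Arbitrary proper cones}

The next definition uses the lattice-like operations of A.~B. N\'emeth and S.~Z. N\'emeth \cite{NN}.

\begin{definition}
A function $f$ is $K$-submodular on a set $\Omega$ if
\begin{equation}\label{eq:sub}
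f\big(x+P_K(y-x)\big)+f\big(y-P_K(y-x)\big)\le f(x)+f(y)
\end{equation}
whenever the four points belong to $\Omega$.
\end{definition}

For $K=\R^n_+$ the points on the left are $x\vee y$ and $x\wedge y$, so this is ordinary submodularity. By Moreau's theorem, \eqref{eq:sub} is equivalent to
\begin{equation}\label{eq:rect}
f(z)+f(z+\xi+\zeta)\le f(z+\xi)+f(z+\zeta),\qquad(\xi,\zeta)\in\mathcal C(K).
\end{equation}
Linear functions and $\|\cdot\|^2$ satisfy \eqref{eq:rect} with equality. If $I-\nabla f$ is isotone on $\R^n$, then $\ip{\nabla f(z+\xi)-\nabla f(z)}\zeta\le\ip\xi\zeta=0$ for all $z$, and integration in the direction $\zeta$ gives \eqref{eq:rect}.

The first item below is from \cite{NN}. The second follows the argument of Topkis \cite{Top}.

\begin{proposition}\label{pr:prox}
Let $C$ be an isotone projection set.
\begin{enumerate}
\item If $x,y\in C$, then both points on the left of \eqref{eq:sub} belong to $C$.
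\item Let $\phi$ be $K$-submodular on $C$. If $\phi(x)+\frac12\|x-z\|^2$ has a unique minimizer $Sz$ on $C$ for every $z$, then $S$ is isotone.
\end{enumerate}
\end{proposition}

\begin{proof}
The point $v:=x+P_K(y-x)$ is the point of $x+K$ nearest to $y$. By isotonicity $P_Cv\in x+K$, and $\|P_Cv-y\|\le\|v-y\|$. Hence $P_Cv=v$. The same argument applies to $y-P_K(y-x)$, the point of $y-K$ nearest to $x$.

Let $z\le z'$, $x=Sz$ and $x'=Sz'$. Write $x'-x=\xi-\zeta$ with $(\xi,\zeta)\in\mathcal C(K)$. Replace $(x,x')$ by $(x-\zeta,x'+\zeta)=(x'-\xi,x+\xi)$. These points are in $C$, and the sum of the values of $\phi$ does not increase. The sum of the two quadratic terms changes by
\[
\ip\zeta{x'-x+\zeta-(z'-z)}=-\ip\zeta{z'-z}\le0 .
\]
By uniqueness $\zeta=0$, that is, $x\le x'$.
\end{proof}

The next theorem needs no derivatives, and no subsolution or supersolution has to be supplied.

\begin{theorem}\label{th:sub}
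Let $K\subset\R^n$ be a proper cone with $\ell$, $d$, $\kappa$ as in Section 2, and let $C$ be an isotone projection set. Let $f$ be $\beta$-Lipschitz and $K$-submodular on the open $\rho$-neighbourhood of $C$, and suppose that $f$ has a minimizer on $C$ of norm at most $\rho$. Given $d$, $\kappa$, $\beta$, $\rho$ and $\eps\in(0,1)$, a randomized method finds with probability at least $2/3$ a point $x\in C$ such that
\[
f(x)\le\min_Cf+\eps\beta\rho .
\]
The number of evaluations of $f$ and $P_C$ and of arithmetic operations is bounded by a fixed polynomial in $n$, $\kappa$ and $1/\eps$.
\end{theorem}

\begin{proof}
By scaling, let $\beta=\rho=1$. It is enough to reach the accuracy $36\eps$.

\emph{Smoothing.} Let $\tilde f(x)$ be the mean of $f$ over the ball of radius $\eps$ around $x$. On $C$ this function is $K$-submodular, $|\tilde f-f|\le\eps$ and $\|\nabla\tilde f\|\le1$. By the divergence theorem, as in \cite{FKM},
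\begin{equation}\label{eq:grad}
\nabla\tilde f(x)=\frac n\eps\,\mathbb E\big[(f(x+\eps\omega)-f(x))\,\omega\big],
\end{equation}
where $\omega$ is uniform on the unit sphere. Since $\mathbb E\omega=0$, this gradient is $(n/\eps)$-Lipschitz on $C$. Put $\tau:=\eps/(2n)$, and for $|\lambda|\le1$ put
\[
\phi_\lambda(x):=\tilde f(x)+\frac\eps2\|x\|^2-\lambda\ip dx,\qquad
\Phi_\lambda(z):=\min_{x\in C}\Big\{\tau\phi_\lambda(x)+\frac12\|x-z\|^2\Big\}.
\]
The last problem is strongly convex. Its solution $T_\lambda z$ is the unique fixed point of the $\frac12$-contraction
\begin{equation}\label{eq:contr}
C\ni x\mapsto P_C\left(\frac{z+\tau\lambda d-\tau\nabla\tilde f(x)}{1+\tau\eps}\right).
\end{equation}
The function $\frac12\|\cdot\|^2-\Phi_\lambda$ is the conjugate of a strongly convex function. Hence it is continuously differentiable and $T_\lambda=I-\nabla\Phi_\lambda$. By Proposition~\ref{pr:prox}, $T_\lambda z=T_0(z+\tau\lambda d)$ is isotone in $z$ and in $\lambda$.

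\emph{The order interval.} Put $a:=P_C(-2d/\eps)$, $b:=P_C(2d/\eps)$ and $R:=4\kappa/\eps$. Then $a\le b$ and $\ell(b-a)\le R$. The coercive function $\phi_\lambda$ has a minimizer $x$ on $C$, and
\[
x=P_C\big((\lambda d-\nabla\tilde f(x))/\eps\big)\in[a,b]
\]
by \eqref{eq:ld}. Therefore $\min_{[a,b]}\Phi_\lambda=\tau\min_C\phi_\lambda$. Every point of the segment from $a$ to $-2d/\eps$ projects to $a$. So \eqref{eq:contr} and \eqref{eq:ld} give
\[
a=T_\lambda\big(a+\tau\nabla\tilde f(a)-\tau(2+\lambda)d\big)\le T_\lambda a .
\]
In the same way $T_\lambda b\le b$. Thus Theorem~\ref{th:main} applies to $\Phi_\lambda$, with $\R^n$ as the feasible set.

\emph{The exact method.} Take $w:=\lceil12R^2/(\tau\eps)\rceil$ and choose a pair $(j,k)$ in \eqref{eq:main} uniformly at random. Put $x^\lambda:=T_\lambda m_j^k\in C\cap[a,b]$, where $m_j^k$ is computed for $\Phi_\lambda$. Since $\tau\phi_\lambda(x^\lambda)\le\Phi_\lambda(m_j^k)$, we have $\mathbb E\phi_\lambda(x^\lambda)\le\min_C\phi_\lambda+\eps$.

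Let $0\le\lambda\le\lambda_1:=\eps/(2\|d\|)$. Then $\frac\eps2\|x\|^2-\lambda\ip dx$ is at least $-\eps/8$ everywhere and at most $\eps$ on the unit ball. It follows that
\begin{equation}\label{eq:exact}
\mathbb Ef(x^\lambda)\le\min_Cf+5\eps .
\end{equation}
For fixed $(j,k)$ the point $x^\lambda$ is isotone in $\lambda\in[-1,1]$, by induction on the steps of \eqref{eq:method}.

\emph{The inexact method.} Choose $\lambda$ uniformly in $[0,\lambda_1]$, independently of $(j,k)$, and put $\delta:=\eps\lambda_1/(2R)$. To approximate $T_\lambda z$, iterate \eqref{eq:contr} from
\[
y^0:=P_C\big((z+\tau\lambda d)/(1+\tau\eps)\big),
\]
using estimates $g^s$ with $\|g^s-\nabla\tilde f(y^s)\|\le\delta/4$. By induction, $\|y^s-T_\lambda z\|\le\tau(2^{-s}+\delta/2)$. Take the least $s$ with $2^{-s}\le\delta/4$. Then $\|y^{s+1}-y^s\|\le\frac32\tau\delta$, and so $v:=\nabla\tilde f(y^{s+1})-g^s$ has norm at most $\delta$. By \eqref{eq:contr}, $y^{s+1}=T_\lambda(z+\tau v)$. Hence
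\[
T_{\lambda-\delta}z\le y^{s+1}\le T_{\lambda+\delta}z .
\]
Run the method with these approximations in place of $T_\lambda$. By induction its states lie between the exact states for $\lambda-\delta$ and $\lambda+\delta$. So its output $\hat x\in C$ lies in $[x^{\lambda-\delta},x^{\lambda+\delta}]$, as does $x^\lambda$. By \eqref{eq:diam},
\[
f(\hat x)-\min_Cf\le Y:=f(x^\lambda)-\min_Cf+\ell(x^{\lambda+\delta}-x^{\lambda-\delta}).
\]
The function $\lambda\mapsto\ell(x^\lambda)$ is nondecreasing, with total increase at most $R$. Hence the mean of the last term is at most $2\delta R/\lambda_1=\eps$. Thus $Y\ge0$ and $\mathbb EY\le6\eps$ by \eqref{eq:exact}, so $Y\le36\e ps$ fails with probability at most $1/6$.

It remains to produce the estimates $g^s$. Their number is polynomial, and the random vector in \eqref{eq:grad}, including the factor $n/\eps$, has norm at most $n$. By Chebyshev's inequality, averages of polynomially many fresh samples make all of them accurate with probability at least $5/6$. This completes the proof.
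\end{proof}

\begin{remark}
Let $K=\R^n_+$ and let $f$ be Lipschitz and submodular on a box $C$. As $P_C$ preserves $\vee$ and $\wedge$, the function $f\circ P_C$ is submodular on $\R^n$. We may take $\kappa=n$. So Theorem~\ref{th:sub} contains a randomized form of the polynomial bound of \cite{Bach}. In this special case the methods of \cite{Bach,ALS} are much faster.
\end{remark}

\subsection{Extended second order cones}

For $K=L$ and for $K=M$, condition \eqref{eq:ld} holds with
\[
\ell(x,u)=\sqrt2\,\ip xe,\qquad d=(\sqrt2\,e,0),\qquad\kappa=2p .
\]
Let $U\subset\R^q$ be nonempty, closed and convex. Since $P_U$ is nonexpansive, the cylinder $\R^p\times U$ is an isotone projection set for both cones (see \cite{NZ1} for $L$). Hence both theorems apply on every cylinder. For $U=\R^q$ we may take $R=\ell(b-a)$ in Theorem~\ref{th:main}, and the number of gradients does not depend on $q$.

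The smooth submodular functions have an explicit description.

\begin{proposition}
Let $f$ be twice continuously differentiable on $\R^p\times\R^q$. Write $A_{ij}=\partial_{x_i}\partial_{x_j}f$, $b_i=\partial_{x_i}\nabla_uf$ and $D=\nabla_u^2f$. Then $f$ is $L$-submodular, or equivalently $M$-submodular, if and only if at every point
\[
A_{ij}+\|b_i\|\le0\quad(i\ne j),\qquad
\sum_{i=1}^pA_{ij}-\sum_{i\ne j}\ip{b_i}\omega\le\ip{D\omega}\omega\quad(\|\omega\|=1)
\]
for $j=1,\dots,p$.
\end{proposition}

\begin{proof}
Condition \eqref{eq:rect} is the same for a cone and its dual. It holds if and only if $\ip{\nabla^2f\,\xi}\zeta\le0$ everywhere for all $(\xi,\zeta)\in\mathcal C(L)$. With $e_i$ the coordinate vectors of $\R^p$, the stated inequalities express this for the complementary pairs
\[
\big((e_i,0),(e_j,\theta)\big)\quad(i\ne j,\ \|\theta\|\le1),\qquad
\big((e,\omega),(e_j,-\omega)\big)\quad(\|\omega\|=1).
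\]
We check that these pairs suffice. Let $\xi=(x,u)$ and $\zeta=(y,v)\ne0$ be complementary. Then $\zeta=\sum_jy_j(e_j,\theta)$, where $\theta=v/\ip ye$ and $\|\theta\|\le1$. As in \cite[Proposition 1]{FN}, the nonnegative vector $x'=x-\|u\|e$ is orthogonal to $y$, and $\theta=-u/\|u\|$ if $u\ne0$. Hence $\xi=\sum_ix_i'(e_i,0)+\|u\|(e,-\theta)$, and bilinearity gives the result.
\end{proof}

For the second order cone, $p=1$, the condition says that $\partial_x^2f$ is at most the least eigenvalue of $\nabla_u^2f$. An example is
\[
f(x,u)=\psi_1(x+u_1)+\psi_2(x-u_1)+u_2^2+\dots+u_q^2,\qquad\psi_1'',\psi_2''\le1 .
\]
This function can have any number of local minima, and it need be convex neither in $x$ nor in $u$. Sums of such functions, with different rotations of $u$, are again $L$-submodular.

\subsection{Finite lattices}

The argument of Section 3 has a discrete form. Krokhin and Larose \cite{KL} studied the value oracle minimization of submodular functions on products of nondistributive lattices. Efficient methods are known for special families, such as diamonds \cite{Kui,FKMTT}, and for explicitly given sums of terms of bounded arity \cite{TZ}. We do not know of an earlier pseudo-polynomial oracle method for arbitrary lattices.

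\begin{theorem}\label{th:lat}
Let $\Lambda_1,\dots,\Lambda_n$ be explicitly given finite lattices and $H:=\sum_v|\Lambda_v|$. Let $f:\prod_v\Lambda_v\to\{0,\dots,B\}$, where $B\ge1$, satisfy
\[
f(x\vee y)+f(x\wedge y)\le f(x)+f(y).
\]
Then a minimizer of $f$ can be found deterministically from a value oracle in time polynomial in $H$ and $B$.
\end{theorem}

\begin{proof}
Take a prime $w$ with $4BH^2<w\le8BH^2$, and define $N$, $J$ as before. Consider arrays $x_{v,i}\in\Lambda_v$ whose entries are free for $1\le i\le N$, equal to the bottom of $\Lambda_v$ for $i\le0$, and equal to $c_v$ for $i>N$. Let $[s]\in\{0,\dots,w-1\}$ be the residue of $s$ modulo $w$, and put
\[
y^{j,r}:=(x_{v,\,j-[vr]})_{v=1}^n,\qquad
\eta_j:=\frac1w\sum_{r=0}^{w-1}f(y^{j,r}),\qquad E_c:=\sum_{j=1}^J\eta_j .
\]
A free entry occurs in exactly one of these points for each $r$. Since $w$ is prime and $w>n$, two distinct entries occur together in at most one of them.

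The \emph{response} of a free entry is the least minimizer of $E_c$ in that entry, the others being fixed. By submodularity it exists and is isotone in the other entries \cite{Top}. The rule which gives it commutes with shifts of $i$.

Start with all free entries at the bottom, and repeatedly replace all of them by their responses. After at most $NH$ rounds we reach the least fixed array. Denote it by $\mathbf x$ if $c$ is the top element $\top$, and by $\mathbf u$ if $c$ is a minimizer $x_*$ of $f$. By induction on the rounds, $\mathbf u\le\mathbf x$, and the entries $u_{v,i}$ are nondecreasing in $i$ and bounded by $(x_*)_v$. So there are at most $H$ \emph{jumps}, that is, positions $(v,i)$ with $u_{v,i+1}\ne u_{v,i}$.

For the array $\mathbf u$, use the identity
\[
Jf(x_*)-E_{x_*}(\mathbf u)=\frac1w\sum_{j=1}^J\sum_{r=0}^{w-1}j\,\big(f(y^{j+1,r})-f(y^{j,r})\big).
\]
The point $y^{j+1,r}$ arises from $y^{j,r}$ by changing $u_{v,i}$ to $u_{v,i+1}$ at each jump that it contains. Replace each difference by the sum of the effects of these changes made singly. For a point with $k$ jumps the error is zero if $k\le1$, and at most $(k+1)B\le3\binom k2B$ otherwise. So the total error is at most $\frac32JH^2B/w$.

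Next replace the weight $j$ by the index $i$ of the jump, with a total error of at most $wHB$. A jump with $i\ge1$ now contributes $i$ times the change of $E_{x_*}$ caused by altering that one entry. This is nonnegative, because $\mathbf u$ is fixed. Finally, passing from $c=x_*$ to $c=\top$ costs at most $wB$. Hence
\[
\frac1JE_\top(\mathbf u)\le f(x_*)+\frac Bw\Big(\frac32H^2+H+1\Big)<f(x_*)+1 .
\]

Now start from $\mathbf u$ with $c=\top$, and replace the entries by their responses one at a time. The arrays increase and stay below $\mathbf x$, while the energy does not increase. The process ends at a fixed array, which must be $\mathbf x$. Therefore $E_\top(\mathbf x)/J<f(x_*)+1$. As $f$ is integer valued, one of the $Jw$ points $y^{j,r}$ of $\mathbf x$ is a minimizer.
\end{proof}

\section*{Final remarks}

For gradient mappings, the hypotheses under which the isotone Picard iteration finds a stationary point also allow us to find a global minimum, with a cost polynomial in $R^2/\eps$. This holds for every proper cone, and the method does not need to know which cone it is.

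We have made no attempt to optimize the exponents. There is a wide gap between the bound $\eps^{-6}$ of Theorem~\ref{th:main} and the bound $\eps^{-1/2}$ of Remark~\ref{rem:lower}, and the polynomial in Theorem~\ref{th:sub} has a high degree. We also leave open whether $B$ can be replaced by $\log B$ in the running time of Theorem~\ref{th:lat}. Finally, our proofs need a potential. They give no new bound for isotone variational inequalities whose mapping is not a gradient.

\begin{thebibliography}{99}

\bibitem{ALS} Axelrod, B., Liu, Y.P., Sidford, A.: Near-optimal approximate discrete and continuous submodular function minimization. In: Proc. ACM-SIAM Symposium on Discrete Algorithms (2020)

\bibitem{Bach} Bach, F.: Submodular functions: from discrete to continuous domains. Math. Program. \textbf{175}, 419--459 (2019)

\bibitem{CGLRY} Chen, X., Gao, R., Li, Y., Rubinstein, A., Yannakakis, M.: Tarski fixed points in quasi-FPT queries. arXiv:2610.07055 (2026)

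\bibitem{FN} Ferreira, O.P., N\'emeth, S.Z.: How to project onto extended second order cones. J. Global Optim. \textbf{70}, 707--718 (2018)

\bibitem{FKM} Flaxman, A.D., Kalai, A.T., McMahan, H.B.: Online convex optimization in the bandit setting: gradient descent without a gradient. In: Proc. ACM-SIAM Symposium on Discrete Algorithms (2005)

\bibitem{FKMTT} Fujishige, S., Kir\'aly, T., Makino, K., Takazawa, K., Tanigawa, S.: Minimizing submodular functions on diamonds via generalized fractional matroid matchings. J. Combin. Theory Ser. B \textbf{157}, 294--345 (2022)

\bibitem{GLS} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: The ellipsoid method and its consequences in combinatorial optimization. Combinatorica \textbf{1}, 169--197 (1981)

\bibitem{IN} Isac, G., N\'emeth, A.B.: Monotonicity of metric projections onto positive cones of ordered Euclidean spaces. Arch. Math. \textbf{46}, 568--576 (1986)

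\bibitem{KL} Krokhin, A., Larose, B.: Maximizing supermodular functions on product lattices, with application to maximum constraint satisfaction. SIAM J. Discrete Math. \textbf{22}, 312--328 (2008)

\bibitem{KRU} Kudekar, S., Richardson, T.J., Urbanke, R.L.: Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC. IEEE Trans. Inform. Theory \textbf{57}, 803--834 (2011)

\bibitem{Kui} Kuivinen, F.: On the complexity of submodular function minimisation on diamonds. Discrete Optim. \textbf{8}, 459--477 (2011)

\bibitem{Mor} Moreau, J.J.: D\'ecomposition orthogonale d'un espace hilbertien selon deux c\^ones mutuellement polaires. C. R. Acad. Sci. Paris \textbf{255}, 238--240 (1962)

\bibitem{NN} N\'emeth, A.B., N\'emeth, S.Z.: Lattice-like operations and isotone projection sets. Linear Algebra Appl. \textbf{439}, 2815--2828 (2013)

\bibitem{NZ1} N\'emeth, S.Z., Zhang, G.: Extended Lorentz cones and mixed complementarity problems. J. Global Optim. \textbf{62}, 443--457 (2015)

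\bibitem{NZ2} N\'emeth, S.Z., Zhang, G.: Extended Lorentz cones and variational inequalities on cylinders. J. Optim. Theory Appl. \textbf{168}, 756--768 (2016)

\bibitem{TTK} Takeuchi, K., Tanaka, T., Kawabata, T.: A phenomenological study on threshold improvement via spatial coupling. IEICE Trans. Fundamentals \textbf{E95-A}, 974--977 (2012)

\bibitem{TZ} Thapper, J., \v{Z}ivn\'y, S.: The power of linear programming for valued CSPs. In: Proc. IEEE Symposium on Foundations of Computer Science (2012)

\bibitem{Top} Topkis, D.M.: Minimizing a submodular function on a lattice. Oper. Res. \textbf{26}, 305--321 (1978)

\bibitem{Y1} Yedla, A., Jian, Y.-Y., Nguyen, P.S., Pfister, H.D.: A simple proof of threshold saturation for coupled vector recursions. In: Proc. IEEE Information Theory Workshop (2012)

\bibitem{Y2} Yedla, A., Jian, Y.-Y., Nguyen, P.S., Pfister, H.D.: A simple proof of Maxwell saturation for coupled scalar recursions. IEEE Trans. Inform. Theory \textbf{60}, 6943--6965 (2014)

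\end{thebibliography}

\end{document}
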